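# Finite-Market Limits in Matching Markets with Signaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Sam and Shin (2024) characterize the competitive signaling equilibrium (CSE) of a continuum matching market in which wages lie in an interval. We ask whether it describes large finite markets, where senders signal and a stable outcome is then selected. We assume quasilinear single-crossing payoffs, single-peaked match surplus and an unproductive lowest receiver type, and we study symmetric equilibria under their refinement of beliefs. Without a wage ceiling, equilibrium outcomes converge to the separating CSE however stable outcomes are selected. With a binding ceiling above the wage floor, the CSE pools the top types, and no selection makes the joint distribution of types, actions and wages converge to it. We find the limits that arise instead under rationing by productivity and, for unproductive signals and no wage floor, under rationing by lottery.

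## 1 Introduction

Workers acquire education before they meet employers, and employers of different productivity then bid for them on the basis of what the education reveals. Han, Sam and Shin (2024), henceforth HSS, model this with a continuum of senders (workers) and receivers (firms). A regulator confines wages to an interval, and each interval yields one prediction, the stronger monotone competitive signaling equilibrium (CSE).

If the ceiling is slack, the CSE is separating. If it binds, the highest sender types jump to a common action and are matched at random, and an interval of wages just below the ceiling is never paid. A ceiling thus saves signaling costs by destroying information. This is the trade-off facing a planner who chooses the interval, as in Han, Sam and Shin (2023).

A continuum is meant to stand for a large finite market. We show that the CSE does so when there is no ceiling, and that it does not when the ceiling binds.

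**Finite markets.** There are $N$ senders and $N$ receivers with independent types. Senders choose actions, beliefs obey the refinement of HSS, and a *stable rule* selects a stable matching with feasible wages. Throughout, payoffs are quasilinear with single crossing, match surplus is single-peaked in the action, the lowest receiver type produces nothing, and the ceiling exceeds the floor. Equilibria are symmetric. Actions may be productive.

**Separation in every finite market.** Suppose $N\ge3$ and the rule never lowers a sender's expected wage for looking better. Then every type with a positive expected wage separates, however low the ceiling is (Theorem 1). Demand is sometimes too weak to lift a pool's wage to the ceiling, so a better reputation has some value, and it can be had at an arbitrarily small cost. Equilibria exist for an explicit family of rules that ration by priority.

**Convergence and its failure.** Without a ceiling, equilibrium outcomes converge to the separating CSE under *every* sequence of stable rules (Theorem 2). With a binding ceiling, they converge to the CSE under *no* sequence of stable rules (Theorem 3). Here an outcome includes the matching as well as actions and wages. Neither theorem restricts the selection, which may even be designed to punish deviators.

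**Limits under a binding ceiling.** The actual limit depends on how receivers are rationed. If more productive receivers have priority, it is the separating CSE with actions and wages truncated (Theorem 4). Matching stays perfectly assortative, so the ceiling causes no mismatch. For rationing by lottery we find the limit when actions are unproductive and there is no floor (Theorem 5). Mismatch then occurs although all types are revealed. Neither limit has a gap in wages below the ceiling.

### 1.1 Related literature

The continuum model is that of HSS, who build on Hopkins (2012). Hoppe, Moldovanu and Sela (2009) prove convergence of finite matching tournaments with wasteful signals and no wages. Olszewski and Siegel (2016) approximate large contests with given prizes. Here the prizes are stable wages, which depend on everyone's actions and on beliefs.

Peters (2007) and Dizdar (2022) show that finite pre-match investment games without transfers can fail to converge to competitive equilibrium because agents overinvest; see also Dizdar, Moldovanu and Szech (2019). The failure in Theorem 3 concerns how much information the market reveals. We know of no earlier finite-market analysis of the CSE with wage bounds.

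The upward deviation that breaks a pool comes from Cho and Sobel (1990), in whose model a pool survives only at the receiver's highest action. Without wage bounds, our Lemma 4 is a one-dimensional instance of the determinacy of wages in large assignment markets (Gretsky, Ostroy and Zame (1999)).

Rationing by priority follows Andersson and Svensson (2014), and respect for improvements follows Balinski and Sönmez (1999). Glaeser and Luttmer (2003), Bulow and Klemperer (2012), and Albrecht, Tabarrok and Whitmeyer (2026) study how rationing under price controls misallocates goods of known quality. Theorem 5 uses the differential equation method (Wormald (1995)).

## 2 Finite matching markets with signaling

There are $N\ge3$ senders and $N$ receivers. We measure types by their quantiles, so sender types $z$ and receiver types $x$ are independent and uniform on $(0,1]$. A sender with action $s\ge0$ and wage $t$ obtains $t-c(s,z)$, and her partner obtains $v(x,s,z)-t$. An unmatched sender has wage zero, and an unmatched receiver has profit zero. Wages, which HSS call reactions, must lie in $T=[t_\ell,t_h]\cap\mathbb R$, where $0\le t_\ell<t_h\le\infty$.

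For functions on $[0,1]$ that vanish at zero, write $f\prec g$ if $g-f$ is strictly increasing, and $f\preceq g$ if $f\prec g$ or $f=g$. Let $v[s,z]$ be the function $x\mapsto v(x,s,z)$, and let
$$\phi(s,z):=v(z,s,z)-c(s,z).$$
The following assumptions hold throughout.

**Assumption 1.** $c$ and $c_z$ are continuous on $\mathbb R_+\times(0,1]$, $c(0,z)=0$, $c$ is strictly increasing and unbounded in $s$, and $-c$ is strictly supermodular.

**Assumption 2.** $v$ and $v_x$ are continuous on $[0,1]\times\mathbb R_+\times[0,1]$, $v(0,s,z)=0$, and $v>0$ when $x,s,z>0$. If $s\le s'$ and $z\le z'$, then $0\preceq v[s,z]\preceq v[s',z']$. The last relation is strict if $z<z'$ and $v[s',z']\ne0$.

**Assumption 3.** For $z>0$, $\phi(\cdot,z)$ is strictly quasiconcave and has a positive maximum, attained at $\zeta(z)$. There is $\bar s$ such that $v(1,s,1)<c(s,1)$ for all $s\ge\bar s$. If $t_\ell>0$, then $v(1,s,1)>t_\ell$ at the action with $c(s,1)=t_\ell$.

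These cover the examples of HSS, which in quantiles have $v=2xsz$ and $c=s^2/z$, and pure signaling models such as $v=xz$, $c=s/z$. The main addition to their general model is $v(0,s,z)=0$, which fixes the division of surplus at the bottom of the market.

The game has three stages.

- **S1.** Senders privately learn their types and simultaneously choose actions.
- **S2.** Receivers observe the actions and form common beliefs.
- **S3.** A stable outcome is selected. All senders, including those with action zero, are available for hire.

By single crossing, a symmetric equilibrium action function $\sigma$ is non-decreasing. Let $a(s)$ and $b(s)$ be the measures of $\{z:\sigma(z)<s\}$ and $\{z:\sigma(z)\le s\}$. We require that
$$\mu(s)\text{ is uniform on }[a(s),b(s)],\tag{1}$$
which is a point mass if $a(s)=b(s)$. These are the consistent beliefs whose supports increase in the stronger set order. This is the refinement of HSS, who identify it with Criterion D1 in their Corollary 1.

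The *profile* of action $s$ is the average of $v[s,y]$ over $y\sim\mu(s)$. It gives the sender's expected output with each receiver type. By Assumption 2, a higher action has a weakly higher profile in the order $\preceq$. Write $f_i$ for the profile of sender $i$.

**Definition 1.** A matching with wages in $T$, giving wages $w_i$ and expected profits $\pi_j$, is *stable* if all $\pi_j\ge0$ and there are no $i$, $j$ and $t\in T$ with $t>w_i$ and $f_i(x_j)-t>\pi_j$. It is *assortative* if, whenever a receiver has a partner with a nonzero profile, every higher receiver has a partner with a weakly higher profile.

**Definition 2.** A *stable rule* is a measurable map, symmetric in senders, from actions, profiles and receiver types to lotteries over stable outcomes. It *respects improvements* if a sender's expected wage does not fall when she moves to a higher action with a weakly higher profile, all other data being fixed.

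**Definition 3.** Let $W_N(s)$ be the expected wage from action $s$ when the other senders follow $\sigma$ and beliefs are (1). A non-decreasing $\sigma$ is an *equilibrium* if $\sigma(z)$ maximizes $W_N(s)-c(s,z)$ for every $z$. Its *outcome* is the joint distribution of one sender's type, action, wage and partner's type, the last being recorded as zero if she is unmatched.

Convergence of outcomes means weak convergence. A wage never exceeds $v(1,s,1)$, so equilibrium actions are below $\bar s$.

**Priority rules.** Put $d:=t_h-t_\ell$, and call $(f-t_\ell)_+$ the *net profile* of $f$. Order senders by action, breaking ties at random. Label receivers so that $x_1<\dots<x_N$, and give them a priority order that does not depend on the senders.

At steps $k=1,\dots,N$, receiver $k$ leaves with one sender. Let $g_k$ be the net profile of the lowest remaining sender, and define her *premium* by
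$$q_1=0,\qquad q_k=q_{k-1}+(g_k-g_{k-1})(x_{k-1}).$$
If receiver $k$ has the $r$-th highest priority among the remaining receivers, he is offered the $r$-th highest remaining sender at wage $t_h$. Let $h_k$ be that sender's net profile. He accepts if
$$h_k(x_k)-d\ge g_k(x_k)-q_k.\tag{2}$$
Otherwise he refuses and leaves with the lowest remaining sender. They are matched at wage $t_\ell+q_k$ if $g_k(x_k)>0$, and are both unmatched if not.

The *productivity rule* gives higher priority to higher types. The *lottery rule* draws the priority order uniformly and independently of all types.

**Lemma 1.** *Every priority rule is a stable rule that respects improvements. The productivity rule is assortative. Under the lottery rule, reporting his type truthfully is a dominant strategy for each receiver.*

The lottery rule can therefore be used when receiver types are private, as they are in HSS. With a ceiling, the productivity rule presumes that they are observed. Proofs are collected in the appendix.

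## 3 Equilibrium in a finite market

**Theorem 1 (Separation and existence).**

1. *Suppose the stable rule respects improvements. If a positive measure of types choose the same action $s$ in an equilibrium, then $s=0$ and $W_N(0)=0$.*
2. *Every priority rule has an equilibrium.*

The only possible pool consists of types who do nothing and earn nothing. In the continuum, a pool at the top survives because its members receive $t_h$ for sure. In a finite market, all senders may happen to belong to the pool while one receiver is nearly unproductive. Competition then pushes the pool's wage close to the floor, whereas a sender who looks better is bid up by the productive receivers.

## 4 Large-market limits

### 4.1 Separating CSE

Let $z_\ell=0$ if $t_\ell=0$. If $t_\ell>0$, let $z_\ell$ be the type for which $v(z,s,z)=t_\ell=c(s,z)$ has a solution $s$. There is exactly one such type, because along the increasing curve $c(s,z)=t_\ell$, output $v(z,s,z)$ rises strictly from zero to more than $t_\ell$.

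In the separating CSE, types below $z_\ell$ choose zero and are unmatched. Type $z>z_\ell$ is matched with receiver $z$ and chooses $\tilde\sigma(z)$, where
$$\phi(\tilde\sigma(z),z)=\int_{z_\ell}^z\big[v_x(u,\tilde\sigma(u),u)-c_z(\tilde\sigma(u),u)\big]du,\qquad\tilde\sigma(z)\ge\zeta(z).\tag{3}$$
This is the integrated form of the differential equation of HSS. It equates match surplus with the sum of the partners' envelope payoffs. Profit and wage are
$$\tilde\Pi(z)=\int_{z_\ell}^zv_x(u,\tilde\sigma(u),u)\,du,\qquad\tilde w(z)=v(z,\tilde\sigma(z),z)-\tilde\Pi(z).$$

**Lemma 2.** *Equation (3) has exactly one non-decreasing solution on $(z_\ell,1]$. Both $\tilde\sigma$ and $\tilde w$ are continuous and strictly increasing, and $\tilde w(z_\ell+)=t_\ell$.*

**Theorem 2 (Convergence without a ceiling).** *Let $t_h=\infty$. For any stable rules and any equilibria under them, outcomes converge to the separating CSE outcome as $N\to\infty$.*

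The equilibria are not assumed to be separating, and the rule may change arbitrarily with $N$. A wage floor is allowed, so the exclusion of low types predicted by HSS is also confirmed.

### 4.2 Strictly well-behaved CSE

Suppose the ceiling binds, that is, $t_h<\tilde w(1)$. The CSE of HSS is then *strictly well-behaved*. It has a threshold $z_h\in(z_\ell,1)$ and an action $s_h>\tilde\sigma(z_h)$ such that
$$t_h-c(s_h,z_h)=\tilde w(z_h)-c(\tilde\sigma(z_h),z_h),\qquad\bar f(z_h)-t_h=\tilde\Pi(z_h),\tag{4}$$
where $\bar f$ is the average of $v[s_h,y]$ over $y\in[z_h,1]$. Below $z_h$ it coincides with the separating CSE. Each type above $z_h$ chooses $s_h$, earns $t_h$, and has a partner drawn uniformly from $[z_h,1]$. Note that $\tilde w(z_h)<t_h$.

**Theorem 3 (Non-convergence with a binding ceiling).** *Let $t_\ell<t_h<\tilde w(1)$. There is no sequence of market sizes $N\to\infty$, stable rules and equilibria whose outcomes converge to the outcome of a strictly well-behaved CSE.*

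A rule may select high stable wages when everyone conforms and low ones after a deviation, so Theorem 1 does not apply. The proof instead compares two rare events.

The marginal receiver in the CSE is just willing to pay $t_h$ for the pool. An arbitrarily small shortfall in demand therefore lowers the pool's wage in every stable outcome. A sender who deviates upward is believed to be nearly the best type, and her wage falls below $t_h$ only after a fluctuation of fixed size. The second event is exponentially less likely than the first, so the deviation pays under any selection.

### 4.3 Limits under rationing

**Theorem 4 (Assortative rationing).** *Let $t_h<\infty$, and define $z^*$ by $\tilde w(z^*)=\min\{t_h,\tilde w(1)\}$. For any assortative stable rules that respect improvements, and any equilibria under them, outcomes converge to the following limit. Types below $z_\ell$ choose zero and are unmatched. Type $z>z_\ell$ is matched with receiver $z$, chooses $\tilde\sigma(\min\{z,z^*\})$ and earns $\min\{\tilde w(z),t_h\}$.*

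With a slack ceiling this is the separating CSE. With a binding ceiling, the actions of types above $z^*$ converge to a common value. They differ in every finite market, however, so they continue to sort senders.

**Corollary 1.** *Consider the limit in Theorem 4.*

1. *Suppose $v_z$ is continuous and positive where $x,s,z>0$. Compared with no ceiling, every binding ceiling close enough to $\tilde w(1)$ strictly raises $v-c$ in each match above $z^*$ and changes no other match.*
2. *Suppose $v$ does not depend on $s$ and $t_\ell=0$. Total net surplus is within $t_h$ of the output of assortative matching. In the CSE, it tends to the output of random matching as $t_h\to0$.*

For the lottery rule we treat pure signaling, $v=v(x,z)$. Let $Y(x,\pi)$ be the measure of $\{y\in[0,1]:v(x,y)<\pi+t_h\}$, and consider
$$(1-x)Z'(x)=Y(x,P(x))-Z(x),\qquad P'(x)=v_x(x,Z(x)),\qquad Z(0)=P(0)=0.\tag{5}$$

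**Theorem 5 (Rationing by lottery).** *Suppose $v=v(x,z)$ is twice continuously differentiable on $[0,1]^2$, with $v_z>0$ for $x>0$. Let $t_\ell=0$ and $t_h<\tilde w(1)$. Then (5) has a unique solution on $[0,1)$, $Z$ is strictly increasing, and $z^\circ:=Z(1-)<1$. Under the lottery rule, the outcomes of any equilibria converge to the following limit.*

1. *Type $Z(x)$ is hired by receiver $x$ at wage $v(x,Z(x))-P(x)$.*
2. *Type $z>z^\circ$ is hired at $t_h$ by a receiver drawn uniformly from $\{x:v(x,z)-P(x)\ge t_h\}$.*
3. *The resulting wage function $w(z)$ is continuous. Actions are given by the unique non-decreasing solution of $w(z)-c(\sigma(z),z)=-\int_0^zc_z(\sigma(u),u)\,du$.*

**Example 1.** Let $v=xz$, $c=s/z$, $t_\ell=0$ and $t_h<1/2$. Then $\tilde w(z)=z^2/2$, $z_h=2t_h$ and $z^*=\sqrt{2t_h}$. With $\alpha=1-\sqrt{1-2t_h}$, the solution of (5) has $Z(x)=x$ for $x\le\alpha$, and
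$$Z(x)=\alpha+\alpha\ln(x/\alpha),\qquad P(x)=\alpha^2/2+\alpha x\ln(x/\alpha)\qquad\text{for }x\ge\alpha.$$
In each outcome the total signaling cost is $\int(-z\ln z)\,dw(z)$. Without a ceiling, output is $1/3$ and this cost is $1/9$. For $t_h=3/8$ we obtain the following.

| | CSE | Productivity rule | Lottery rule |
|---|---|---|---|
| Share of senders paid $t_h$ | 0.250 | 0.134 | 0.153 |
| Gap in wages | $(9/32,\,3/8)$ | none | none |
| Lowest receiver paying $t_h$ | 0.750 | 0.866 | 0.500 |
| Output | 0.3320 | 0.3333 | 0.3300 |
| Signaling cost | 0.1076 | 0.1033 | 0.1045 |

## 5 Concluding remarks

Under our assumptions, the separating CSE has a finite-market foundation that does not depend on how stable wages are selected. The CSE under a binding ceiling has no such foundation under any selection. This does not contradict the uniqueness theorem of HSS, which concerns the continuum. It does affect the design problem. Under the priority rules, a ceiling hides no information about employed senders, and any mismatch comes from the rationing of receivers. The planner should therefore choose the rationing rule together with the wage interval.

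The results concern exact equilibria with continuous, perfectly observed actions. The gains that break a pool can be very small, and we do not treat a fixed grid of actions or noisy observation. We have also not determined the lottery limit under a ceiling when actions are productive or the floor is positive.

# Appendix

Call a sender *capped* if she is paid $t_h$ and *free* otherwise. A receiver is capped if he pays $t_h$ and free otherwise. Put $p_i:=\max\{w_i,t_\ell\}$. A free sender can be offered slightly more than $p_i$, so stability implies
$$\pi_j\ge f_i(x_j)-p_i\quad\text{for every free sender }i\text{ and every receiver }j.\tag{A1}$$
Conversely, (A1) and non-negative profits imply stability. Applying (A1) to the partner of a capped sender shows that
$$\text{every capped sender has a strictly higher profile than every free sender.}\tag{A2}$$

Given non-decreasing action functions $\sigma_n\le\bar s$, let $[a_n(z),b_n(z)]$ and $F^n_z$ be the belief interval and the profile of $\sigma_n(z)$. The functions $\sigma_n,a_n,b_n$ are non-decreasing, and $a_n(z)\le z\le b_n(z)$. By Helly's theorem they converge pointwise along a subsequence, which we call *convergent*, to limits $\sigma,a_\infty,b_\infty$.

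Then $F^n_z$ converges in $C^1[0,1]$ to $F_z$, the average of $v[\sigma(z),y]$ over $y\in[a_\infty(z),b_\infty(z)]$. The map $z\mapsto F_z$ is non-decreasing in $\preceq$, and it is $C^1$-continuous outside a countable set.

## A Proof of Lemma 1

If $f\preceq\hat f$, the difference of their net profiles is $(\min\{\hat f-f,\hat f-t_\ell\})_+$. It is non-decreasing, and strictly increasing where it is positive.

*Stability.* Put $A_k:=g_k(x_k)-q_k$, with $A_0=x_0=0$. Then
$$A_k-A_{k-1}=g_k(x_k)-g_k(x_{k-1})\ge0.\tag{A3}$$
A refusal implies $q_k<d$, so wages are feasible. If the pair is unmatched, then $q_k=A_k=0$. Receiver $k$ thus earns at least $A_k\ge0$. Moreover,
$$[g_{m+1}(x)-q_{m+1}]-[g_m(x)-q_m]=(g_{m+1}-g_m)(x)-(g_{m+1}-g_m)(x_m),\tag{A4}$$
which weakly has the sign of $x-x_m$. Hence $A_k=\max_m[g_m(x_k)-q_m]$. Each free sender leaves by a refusal at some step $m$ and has $p_i=t_\ell+q_m$. So (A1) holds.

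*Improvements.* Fix receiver types, priorities and the tie-breaking order. An improvement is a finite succession of two operations. One exchanges the sender with the next higher sender when their profiles are equal. The other raises her profile without changing her position.

Consider an exchange. If either sender is capped, both are, by (A2). Otherwise the lower and the higher one leave by refusals at steps $k<m$. Since $q_k\le q_m$ and $x_k<x_m$, the higher position pays at least as much.

Consider a raise. We may assume that she is free after it. Let $k$ be the first step at which she is then the lowest remaining sender. The two runs agree before step $k$, because an offer of her that is refused after the raise is also refused before it.

Her premium is below $d$ after the raise, is weakly lower before it, and stays constant while she is the lowest remaining sender. In both runs she therefore leaves by a refusal at her premium. If she is unmatched at step $m$ after the raise, both of her net profiles vanish on $[0,x_m]$. The runs then agree through step $m$, and she is also unmatched before the raise.

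*Assortativity.* Under the productivity rule, receiver $k$ leaves with sender $k$, and they are matched exactly when $g_k(x_k)>0$. Once this condition holds, it holds at all later steps.

*Truthful reports.* Fix the priorities and the other receivers' reports $y_1\le\dots\le y_{N-1}$, and put $y_0=0$, $y_N=1$. If a receiver's report makes him move at step $m$, the earlier steps do not depend on its exact value. He then faces a pair $(g_m,q_m)$ and an offered net profile $h^m$, and earns at most
$$\max\{0,\ g_m(x)-q_m,\ h^m(x)-d\},$$
where $x$ is his true type. A truthful report makes him move at a step $k$ with $x\in[y_{k-1},y_k]$, and attains this bound. By (A4), $g_m(x)-q_m$ is largest at $m=k$.

When another receiver accepts, the offers to the remaining receivers do not change. When the receiver at step $m$ refuses $h_m$, each offer either stays the same or moves up one place, to a sender no higher than the refused one. So $h^m$ is non-decreasing in $m$, and earlier offers are no better than $h^k$. A new offer $h^{m+1}$ with $m\ge k$ satisfies
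$$h^{m+1}(x)-d\le h_m(x)-d<g_m(x)-q_m,$$
because type $y_m\ge x$ refused $h_m$. No misreport is profitable. ∎

## B Proof of Theorem 1

**Lemma 3.** *Let $f,f^+$ be profiles with $f^+(1)>\max\{f(1),t_\ell\}$. There are $\delta>0$ and a set $E$ of receiver type vectors, of positive probability, with the following property. Suppose $E$ occurs and the profiles of senders $2,\dots,N$ are uniformly within $\delta$ of $f$. In every stable outcome, sender 1 earns at most $t_\ell+4\delta$ if her profile is within $\delta$ of $f$, and at least $t_\ell+5\delta$ if it is at least $f^+-\delta$.*

**Proof.** Let $8\delta=\min\{t_h-t_\ell,\ f^+(1)-\max\{f(1),t_\ell\}\}$. Let $E$ be the event that $f(x_1)\le\delta$ and $f^+(x_{N-1})\ge f^+(1)-\delta$. It has positive probability because $N\ge3$.

In the first case, either some sender is unmatched or the lowest receiver pays at most $2\delta$. So some free sender $i$ has $p_i\le t_\ell+2\delta$. If sender 1 is matched, (A1) for her partner gives $w_1\le p_i+2\delta$.

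In the second case we may assume that sender 1 is free. One of the two highest receivers is not her partner, and he earns at most $(f(1)-t_\ell)_++\delta$. By (A1),
$$p_1\ge f^+(1)-3\delta-(f(1)-t_\ell)_+\ge t_\ell+5\delta,$$
and so $w_1=p_1$. ∎

*Part 1.* Suppose the types between $a$ and $b>a$ pool at $s$, with profile $f$. Put $f^+=v[s,b]$.

If $f^+(1)>t_\ell$, then $f\prec f^+$ and Lemma 3 applies. Every $s'>s$ has a profile at least $f^+$. Since the rule respects improvements,
$$W_N(s')-W_N(s)\ge\delta\Pr(E)(b-a)^{N-1}.$$
The bound does not depend on $s'$, so a small upward deviation is profitable.

Hence $f^+(1)\le t_\ell$. If $t_\ell=0$, then $f=0$. If $t_\ell>0$, then $f<t_\ell$ on $[0,1)$. In both cases $W_N(s)=0$, and so $s=0$.

*Part 2.* We first record a continuity property. Fix a sender's position. If her profile converges uniformly to a profile, and the ordered list of net profiles converges uniformly to such a list, then her wage converges for almost all receiver types.

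To see this, fix the decisions before step $k$. Equality in (2) reads
$$\sum_{j<k}(g_{j+1}-g_j)(x_j)+(h_k-g_k)(x_k)=d>0.$$
The terms involve distinct variables, and each is strictly increasing where positive. Equality thus has probability zero, and almost surely all decisions are eventually those of the limit list. If $t_\ell>0$, a tie $f(x_k)=t_\ell$ in her hiring also has probability zero. If $t_\ell=0$, her wage after a refusal equals her premium whether or not she is hired.

Now restrict actions to the multiples of $1/n$ in $[0,\bar s+1]$. A distribution $\nu$ on this grid determines beliefs through $a(s)=\nu([0,s))$ and $b(s)=\nu([0,s])$. The resulting expected wages are continuous in $\nu$. By Assumption 1, all but finitely many types have a unique best reply, so the distribution of best replies is continuous in $\nu$. Brouwer's theorem gives a non-decreasing grid equilibrium $\sigma_n$. Take a convergent subsequence with limit $\sigma$.

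Suppose $\sigma=s$ on a maximal interval with endpoints $a<b$, and that $f^+=v[s,b]$ has $f^+(1)>t_\ell$. Choose a continuity point $z\in(a,b)$ of $F_z$. Since $a_\infty(z)<b$ and $b_\infty(z)\le b$, we have $F_z(1)<f^+(1)$. Apply Lemma 3 with $f=F_z$.

For some $\eta>0$ and all large $n$, the types within $\eta$ of $z$ have profiles within $\delta$ of $F_z$. Grid actions converging to any $s'\in(s,s+1)$ eventually have profiles at least $f^+-\delta$. They raise the expected wage of type $z$ by at least $\delta\Pr(E)(2\eta)^{N-1}$. For $s'$ close to $s$, this contradicts optimality.

Thus $f^+(1)\le t_\ell$. The wages of these types tend to zero, so $s=0$, and their net profiles tend to zero. Outside this possible pool $\sigma$ is strictly increasing. Almost every type's net profile therefore converges to her net profile under $\sigma$.

Finally, let grid actions $s_n$ converge to $s$. If $s$ is not the action of the pool, the sender's profile converges to that of $s$ under $\sigma$, and her position converges almost surely. Her expected wage then converges to $W_N(s)$. If $s=0$ is the action of the pool, her expected wage tends to $0=W_N(0)$. The optimality inequalities pass to the limit, so $\sigma$ is an equilibrium. ∎

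## C Wages in large markets

Fix a convergent sequence $\sigma_N$. Define
$$z_0:=\inf\{z:F_z(z)>t_\ell\},\qquad\Pi(x):=\int_{z_0}^{\max\{x,z_0\}}F_u'(u)\,du,\qquad B(f):=\max_{x\in[0,1]}[f(x)-\Pi(x)],$$
with $\inf\emptyset=1$. Thus $B(f)$ is the highest bid for profile $f$ in the limit market without a ceiling.

Call a sequence of realized markets *regular* if the two sides have equal sizes tending to infinity, both empirical type distributions converge to the uniform one, and all senders but one follow $\sigma_N$. The remaining *tagged* sender chooses actions whose profiles converge uniformly to some $f$. Let $w^N$ be her wage.

**Lemma 4.** *Take any stable outcomes in a regular sequence.*

1. *If the tagged sender is always free, then $\liminf\max\{w^N,t_\ell\}\ge B(f)$.*
2. *If the outcomes are assortative, or her profile is always weakly the highest, then $\limsup w^N\le B(f)$.*

**Proof.** Put
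$$\Pi_N(x):=\max\Big\{0,\ \max_{i\text{ free}}[f_i(x)-p_i]\Big\}.$$
These functions vanish at zero and have a common Lipschitz constant. By (A1), $\pi_j\ge\Pi_N(x_j)$, with equality for free receivers. Let $x^c_N$ be the lowest type of a capped receiver, or 1 if there is none. It suffices to treat subsequences along which $x^c_N\to x^c$. We show that
$$\limsup\Pi_N\le\Pi\ \text{ on }[0,1],\qquad\Pi_N\to\Pi\ \text{ uniformly on }[0,x^c].\tag{A5}$$

Fix $x\in(0,1)$ and a small $\varepsilon>0$. Suppose $\Pi_N(x)>0$, and let sender $i$ attain it. Every receiver above $x$ has a partner with a profile at least $f_i$. For capped receivers this is (A2). A free receiver above $x$ has positive profit, and strictly prefers $i$ to every free sender with a lower profile. Counting these partners gives $f_i\preceq F^N_{x+\varepsilon}$ for large $N$.

Hence $\Pi_N(x)\le(F^N_{x+\varepsilon}(x)-t_\ell)_+$, so $\Pi_N\to0$ on $[0,z_0]$. Also, $\Pi_N'(x)\le(F^N_{x+\varepsilon})'(x)$ wherever the derivative exists. Letting $N\to\infty$ and then $\varepsilon\to0$ gives $\limsup\Pi_N'(x)\le F_x'(x)$ almost everywhere. Fatou's lemma yields the first part of (A5).

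Next let $z_0<x-\varepsilon<x<x^c$. For large $N$, all receivers below $x$ are free. Pair the unmatched receivers with the unmatched senders arbitrarily. By counting, some receiver below $x$ is matched or paired with a sender $k$ such that $f_k\succeq F^N_{x-\varepsilon}$.

If $k$ is matched, she attains $\Pi_N$ at a point below $x$. If she is unmatched, then $p_k=t_\ell$, and $f_k(x)>t_\ell$ for large $N$. In either case $f_k(x)-p_k$ is positive, and it exceeds $f_i(x)-p_i$ for every free $i$ with $f_i\prec f_k$. So $\Pi_N'(x)\ge(F^N_{x-\varepsilon})'(x)$ wherever the derivative exists. Fatou's lemma and the Lipschitz bound complete (A5).

If the tagged sender is free, with profile $f^N$, then $\max\{w^N,t_\ell\}\ge f^N(x)-\Pi_N(x)$ for every $x$. This proves part 1.

For part 2, an unmatched sender has $w^N=0\le B(f)$. If her partner has type $x\le x^c_N$, then $w^N\le f^N(x)-\Pi_N(x)\le B(f)+o(1)$. If his type is higher, either hypothesis implies that the partner of receiver $x_N^c$ has a profile at most $f^N$. Then
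$$w^N\le t_h\le f^N(x^c_N)-\Pi_N(x^c_N)\le B(f)+o(1).\qquad∎$$

By the Glivenko–Cantelli theorem, markets built from two infinite sequences of independent types are almost surely regular. Wages are bounded, so the lemma also bounds expected wages.

## D Proof of Lemma 2 and Theorems 2 and 4

*Uniqueness in (3).* Take two solutions $\sigma_1,\sigma_2$ on an interval with left endpoint $z_\ell$, and let $D$ be the difference of their right-hand sides. It is absolutely continuous, with $D(z_\ell)=0$. Since $\phi(\cdot,z)$ strictly decreases above $\zeta(z)$, $D(z)>0$ implies $\sigma_1(z)<\sigma_2(z)$. The integrand is non-decreasing in the action, so $D'\le0$ almost everywhere on $\{D>0\}$. Thus $D\le0$. By symmetry $D=0$ and $\sigma_1=\sigma_2$.

Any solution is continuous. Indeed, $\zeta$ is continuous, so the one-sided limits of a solution at $z$ are at least $\zeta(z)$, and they give the same value of $\phi(\cdot,z)$.

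*Setup.* If $t_h=\infty$, every stable outcome is assortative by (A1). So in both theorems Lemma 4 applies in full. Take a convergent subsequence of equilibria along which the non-decreasing functions $W_N(\sigma_N(z))$ also converge, to $w(z)$. It suffices to identify the limit of every such subsequence.

Put $U(z)=w(z)-c(\sigma(z),z)\ge0$. The incentive constraints $U(z)\ge w(y)-c(\sigma(y),z)$ hold in the limit. They imply that equal wages carry equal actions and conversely, and that $U$ is locally Lipschitz with $U'=-c_z(\sigma(z),z)$ almost everywhere. Lemma 4 gives $w(z)\le B(F_z)$ and
$$w(z)=\min\{t_h,B(F_z)\}\ \text{ if }B(F_z)>t_\ell,\qquad w(z)=0\ \text{ if }B(F_z)<t_\ell.\tag{A6}$$
In these two cases realized wages converge as well. Since $F_z$ is non-decreasing in $z$, the maximum defining $B(F_z)$ is attained at $\max\{z,z_0\}$.

If $s>\sigma(y-)$, every limit profile of the action $s$ is at least $v[s,y]$. By Lemma 4 and continuity in $s$, for all $y,z\in(0,1]$,
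$$s\ge\sigma(y-)\ \text{ and }\ B(v[s,y])>t_\ell\quad\Longrightarrow\quad U(z)\ge\min\{t_h,B(v[s,y])\}-c(s,z).\tag{A7}$$

*Step 1: If $F_z\ne0$ and $B(F_z)\ge t_\ell$, then $F_z=v[\sigma(z),z]$.* If $w(z)=t_h$, we are in the setting of Theorem 4, and the claim follows from Theorem 1. So let $w(z)<t_h$, and suppose $a_\infty(z)<b_\infty(z)=:y$. Then $\sigma(y-)\le\sigma(z)$ and $v[\sigma(z),y]\succ F_z$. Hence
$$B(v[\sigma(z),y])>B(F_z)\ge\max\{t_\ell,w(z)\}.$$
Now (A7) with $s=\sigma(z)$ gives $U(z)>U(z)$, a contradiction.

*Step 2: Wages.* For $z>z_0$ we have $F_z\ne0$ and $B(F_z)\ge F_z(z_0)\ge t_\ell$. By Step 1, $B(F_z)$ equals
$$\beta(z):=v(z,\sigma(z),z)-\Pi(z).$$
For $y>z>z_0$ we have $\beta(y)\ge F_y(z)-\Pi(z)>\beta(z)$. So $\beta$ is strictly increasing and exceeds $t_\ell$, and $w=\min\{t_h,\beta\}$ above $z_0$.

For $z<z_0$ we have $B(F_z)=F_z(z_0)\le t_\ell$. If $t_\ell=0$, this gives $w(z)=0$. If $t_\ell>0$, equality would imply $F_y(z_0)=t_\ell$ for all $y\in[z,z_0)$, whereas Step 1 would make $F_y(z_0)$ strictly increasing in $y$. So the inequality is strict, and again $w(z)=0$. Hence $\sigma=U=0$ below $z_0$.

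*Step 3: $z_0=z_\ell$, $U(z_\ell+)=0$ and $\beta(z_\ell+)=t_\ell$.* If $z_0>0$, then $U(z_0)=\Pi(z_0)=0$, and (A7) gives
$$v(z_0,s,z_0)>t_\ell\quad\Longrightarrow\quad c(s,z_0)\ge\min\{t_h,v(z_0,s,z_0)\}.\tag{A8}$$
Let $t_\ell=0$. For small $s>0$, Assumption 3 gives $\phi(s,z_0)>0$ and $c(s,z_0)<t_h$, which contradicts (A8). So $z_0=0$. The other two claims follow from $0\le U\le\beta\le v(z,\bar s,1)\to0$ as $z\to0$.

Let $t_\ell>0$. Then $z_0>0$, because $F_z(z)\le v(z,\bar s,1)$. Let $s_0>0$ solve $c(s_0,z_0)=t_\ell$. By (A8), $v(z_0,s_0,z_0)\le t_\ell$. Thus $\phi(s_0,z_0)\le0$, and $z_0<1$ by Assumption 3.

Put $s_+=\sigma(z_0+)$. From $U(z_0)=0$ we obtain
$$c(s_+,z_0)=\min\{t_h,v(z_0,s_+,z_0)\}\ge t_\ell.$$
So $s_+\ge s_0$ and $\phi(s_+,z_0)\ge0$. Since also $\phi(0,z_0)\ge0$, strict quasiconcavity rules out $s_+>s_0$. Hence $v(z_0,s_+,z_0)=t_\ell=c(s_+,z_0)$, as required.

*Step 4: Below the ceiling.* The set $J=\{z>z_\ell:\beta(z)<t_h\}$ is a non-empty interval with left endpoint $z_\ell$. On it, $U(z)+\Pi(z)=\phi(\sigma(z),z)$. For $z\in J$ and $s$ slightly above $\sigma(z)$, the bid $v(z,s,z)-\Pi(z)$ lies in $(t_\ell,t_h)$. So (A7) gives $\phi(s,z)\le\phi(\sigma(z),z)$, which means that $\sigma(z)\ge\zeta(z)$. Integrating $U'+\Pi'$ shows that $\sigma$ solves (3) on $J$.

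When $t_h=\infty$ we have $J=(z_\ell,1]$, and Theorem 1 supplies equilibria to which the argument applies. So (3) has a solution. Its wage function $\beta$ is strictly increasing, and hence so is the solution. This completes Lemma 2. For any $t_h$, uniqueness now gives $\sigma=\tilde\sigma$ and $w=\tilde w$ on $J$.

*Step 5: At the ceiling.* Let $y=\sup J$. If $y=1$, then $t_h\ge\tilde w(1)$. If $y<1$, all types above $y$ earn $t_h$, so they share an action $s^*\ge\tilde\sigma(y)\ge\zeta(y)$. By continuity, $U(y)=t_h-c(s^*,y)$ and $v(y,s^*,y)-\Pi(y)\ge t_h$. Therefore
$$\phi(s^*,y)\ge U(y)+\Pi(y)=\phi(\tilde\sigma(y),y).$$
This forces $s^*=\tilde\sigma(y)$ and $\tilde w(y)=t_h$. So $y=z^*$.

*Step 6: Partners.* Types below $z_\ell$ are unmatched, and types above it are matched, with probability tending to one. Limit profiles are strictly increasing above $z_\ell$. Fix $z>z_\ell$ and $\varepsilon>0$. For large $N$, assortativity implies that all receivers above her partner are matched with types above $z-\varepsilon$, and that all matched types above $z+\varepsilon$ have higher partners than she does. By counting, her partner's type converges to $z$ in probability. ∎

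## E Proof of Theorem 3

Suppose such a sequence exists, and take a convergent subsequence. Its limit $\sigma$ equals the CSE action function almost everywhere, and so at every interior continuity point of that function. Hence $F_z=v[\tilde\sigma(z),z]$ on $(z_\ell,z_h)$. It follows that $z_0=z_\ell$, that $\Pi=\tilde\Pi$ on $[z_\ell,z_h]$, and that $z_h\le a_\infty(z)\le z$ for $z>z_h$.

*Step 1: Almost all types above $z_h$ choose exactly the same action.* Fix a small $\delta>0$. With probability bounded away from zero, sender 1 and her partner both have types in $(z_h,z_h+\delta)$, and her wage exceeds $t_h-\delta$. With probability tending to one, some sender with a type in $(z_h-\delta,z_h)$ earns less than $\tilde w(z_h)+\delta<t_h$. This is because the fraction of senders with such types tends to $\delta$, while the expected fraction who have such types and earn more tends to zero.

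When both events occur, (A1) gives, for some $x\in(z_h,z_h+\delta)$,
$$F^N_{z_h+\delta}(x)-t_h+\delta\ge F^N_{z_h-\delta}(x)-\tilde w(z_h)-\delta.$$
Let $N\to\infty$ and then $\delta\to0$. By (4), the average of $v(z_h,s_h,y)$ over $y\in[z_h,b_\infty(z_h+)]$ is at least $t_h+\tilde\Pi(z_h)=\bar f(z_h)$. Since $v(z_h,s_h,\cdot)$ is strictly increasing, $b_\infty(z_h+)=1$.

Any two types in $(z_h,1)$ therefore choose the same action for large $N$. So there are equilibrium actions $s_N\to s_h$ whose belief intervals converge to $[z_h,1]$, and $F_z=\bar f$ on $(z_h,1)$. Since $\bar f\succ v[\tilde\sigma(z_h),z_h]$, the function $\bar f-\Pi$ is strictly increasing on $[0,z_h]$. Hence
$$\bar f-\Pi<t_h\ \text{ on }[0,z_h),\qquad\bar f-\Pi=t_h\ \text{ on }[z_h,1].\tag{A9}$$

*Step 2: An upper bound on $t_h-W_N(s_N)$.* The profiles of actions in $(s_N,s_N+1/N]$ converge to $f^+=v[s_h,1]$, and
$$B(f^+)\ge f^+(z_h)-\Pi(z_h)>t_h.$$
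We claim that there is $\eta>0$ with the following property for all large $N$. Whenever the empirical distribution functions of the receivers and of the other senders are within $\eta$ of the uniform one, every such action is paid $t_h$ in every stable outcome. If not, counterexamples with $\eta\to0$ would form a regular sequence that violates Lemma 4.1.

For $n$ independent draws, the empirical distribution function deviates from the true one by more than $\eta$ with probability at most $2e^{-2n\eta^2}$ (Massart (1990)). Actions just above $s_N$ thus have an expected wage of at least $t_h-4t_he^{-2(N-1)\eta^2}$. Their extra cost is arbitrarily small, so the optimality of $s_N$ requires
$$t_h-W_N(s_N)\le4t_he^{-2(N-1)\eta^2}.\tag{A10}$$

*Step 3: A lower bound.* Fix $\theta\in(z_h,1)$ and condition on all receiver types being at most $\theta$. This event has probability $\theta^N$. Given it, the rescaled types $x_j/\theta$ are independent and uniform.

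Tag a sender who chooses $s_N$. Delete every sender with a higher action, together with her partner, or with an unmatched receiver if she has none. Almost surely only $o(N)$ pairs are deleted. The remaining outcome is stable, and the tagged sender has the highest profile in it.

Apply Lemma 4.2 to the rescaled market, whose output function $v(\theta x,s,z)$ satisfies Assumption 2. Her conditional expected wage is at most $B_\theta+o(1)$, where
$$B_\theta=\max_{x\le\theta}[\bar f(x)-\Pi_\theta(x)],\qquad\Pi_\theta(x)=\int_0^x\mathbf 1\{F_{u/\theta}(u)>t_\ell\}\,F'_{u/\theta}(u)\,du.$$
Since $F_{u/\theta}\succeq F_u$, we have $\Pi_\theta'\ge\Pi'$ almost everywhere. For $u\in(\max\{\theta z_h,z_\ell\},z_h)$,
$$F_{u/\theta}=\bar f\succ v[\tilde\sigma(z_h),z_h]\succeq F_u.$$
So $\Pi_\theta\ge\Pi$ on $[0,\theta]$, strictly on $[z_h,\theta]$. By (A9) and compactness, $B_\theta<t_h$. Wages never exceed $t_h$, and hence
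$$t_h-W_N(s_N)\ge\theta^N\big(t_h-B_\theta-o(1)\big).$$
The number $\eta$ does not depend on $\theta$. Choosing $\theta>e^{-2\eta^2}$ contradicts (A10) for large $N$. ∎

## F Proof of Corollary 1

For part 1, we first show that $\tilde\sigma(1)>\zeta(1)$. Suppose they are equal, and put $S(z)=\phi(\tilde\sigma(z),z)$. With derivatives evaluated at $x=z=1$ and $s=\tilde\sigma(1)>0$,
$$S(1)-S(z)\ge\phi(\tilde\sigma(z),1)-\phi(\tilde\sigma(z),z)=(v_x+v_z-c_z+o(1))(1-z).$$
By (3), the left side is $(v_x-c_z+o(1))(1-z)$. This contradicts $v_z>0$.

For $z^*$ close to 1 and $z>z^*$, continuity now gives $\zeta(z)<\tilde\sigma(z^*)<\tilde\sigma(z)$. So $\phi(\tilde\sigma(z^*),z)>\phi(\tilde\sigma(z),z)$.

For part 2, no sender's cost exceeds her wage, so total cost is at most $t_h$ in both outcomes. The limit in Theorem 4 is assortative. In the CSE, $\tilde w(z_h)<t_h$ forces $z_h\to0$ as $t_h\to0$. ∎

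## G Proof of Theorem 5

*The differential equation.* We have $Y(x,\pi)=1$ for small $x$ and all $\pi\ge0$, and $v_z$ is bounded below when $x$ is bounded away from zero. So $Y$ is Lipschitz on $[0,1]\times\mathbb R_+$. Replace $Y-Z$ in (5) by its positive part. The resulting system has a unique solution on $[0,1)$. It satisfies $0\le Z(x)\le x$, because $(1-x)Z'\le1-Z$.

Put $\omega(x)=v(x,Z(x))-P(x)$, so that $\omega'=v_zZ'$ and $\omega(0)=0$. As long as $\omega<t_h$, we have $Y>Z$. Away from $x=0$ we also have $Y-Z\le C(t_h-\omega)$ for a constant $C$. By Gronwall's inequality, $\omega<t_h$ on all of $[0,1)$. So $Z'>0$, and the solution solves (5).

If $z^\circ=1$, then $Z(x)\le x$ would give $\omega(1-)\ge v(1,1)-\tilde\Pi(1)>t_h$. Hence $z^\circ<1$. Since $Z$ is bounded, (5) forces $Y(1,P(1-))=z^\circ$. It follows that $\omega(1-)=t_h$, so the wage function is continuous.

*The finite process.* By Theorem 1, every equilibrium is separating, so type $z$ has profile $v(\cdot,z)$. Condition on type sequences whose empirical distributions converge. The priority rank of receiver $k$ among the remaining receivers is uniform, independently across steps.

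Call a sender at or above the lowest remaining one *attractive* at step $k$ if her profile $h$ satisfies $q_k+(h-g_k)(x_k)\ge t_h$. Suppose she is attractive at step $k$. If $h\succeq g_{k+1}$, she is attractive at step $k+1$, because
$$q_{k+1}+(h-g_{k+1})(x_{k+1})\ge q_k+(h-g_k)(x_k).$$
If $h\prec g_{k+1}$, then $q_{k+1}\ge t_h$.

Let $\tau$ be the first step with $q_k\ge t_h$, or $N+1$ if there is none. At a step $k<\tau$, every sender already hired at the ceiling thus lies above the lowest remaining sender and is attractive. Let $n_k$ be the number of earlier refusals. The lowest remaining type $Z_k$ is then the $(n_k+1)$-th lowest of all, and every unattractive sender above her remains.

Fix $\eta>0$. Uniformly over $k<\tau$ with $x_k\le1-\eta$, we have $Z_k=n_k/N+o(1)$, and the conditional probability of a refusal is
$$\frac{\#\{i:z_i\ge Z_k,\ v(x_k,z_i)<A_k+t_h\}}{N-k+1}=\frac{Y(x_k,A_k)-Z_k}{1-x_k}+o(1).$$
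The difference between $n_k$ and the sum of these probabilities is a martingale with bounded increments. By Doob's inequality its maximum is $o(N)$ in probability.

By (A3), $A_k=\sum_{j\le k}\int_{x_{j-1}}^{x_j}v_x(u,Z_j)\,du$. We have $x_j=j/N+o(1)$ uniformly, and $v_x(x_j,Z_j)$ has bounded variation in $j$. Summation by parts therefore gives
$$A_k=\frac1N\sum_{j\le k}v_x(x_j,Z_j)+o(1).$$
So $(Z_k,A_k)$ satisfies the Euler scheme for (5) up to a vanishing cumulative error. By Gronwall's inequality, $(Z_k,A_k)-(Z,P)(x_k)\to0$ in probability, uniformly over these steps.

With probability tending to one, $\tau$ does not occur while $x_k\le1-\eta$. Indeed, at the preceding step $q_k\le\omega(1-\eta)+o(1)$, and $Y(x_k,A_k)-Z_k$ is bounded away from zero. The next sender in the order of types then remains, so $q_{k+1}=q_k+o(1)<t_h$.

*The outcome.* Since $\eta$ is arbitrary, type $Z(x)$ leaves by a refusal, with a receiver near $x$, at a wage near $\omega(x)$.

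For $z>z^\circ$, the function $v(x,z)-P(x)$ is strictly increasing in $x$ and crosses $t_h$ at some $X(z)<1$. She therefore becomes attractive at a step with $x_k\to X(z)$, and she stays attractive until she leaves. She cannot leave by a refusal, because no offer is refused when the lowest remaining sender is attractive. At each step she is offered with probability $1/(N-k+1)$. Her exit is thus uniform over the remaining steps, and her partner is asymptotically uniform on $[X(z),1]$.

Finally, any pointwise subsequential limit $\sigma$ of the action functions satisfies the incentive constraints for $w$. Its payoff $U=w-c(\sigma,\cdot)$ has $U(0+)=0$ and $U'=-c_z(\sigma(z),z)$, which is the equation in part 3. For two solutions, $U_1>U_2$ implies $\sigma_1<\sigma_2$ and so $U_1'\le U_2'$. As in Appendix D, the solutions coincide. ∎
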